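\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,physics}
\usepackage[compress]{cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}
\newtheorem{remark}{\bf Remark}
\newcommand{\X}{\mathbb{X}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\R}{\mathcal{R}}
\renewcommand{\H}{\mathcal{H}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\td}[1]{\|#1\|_{\mathrm{tr}}}
\allowdisplaybreaks

\begin{document}

\title{Superactivation of Gentle Quantum Leakage and\\ Sharp Thresholds for Its Subadditivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
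Subadditivity of gentle quantum leakage was left open by Farokhi and Kim. It is studied here for weakly gentle leakage with failure probability zero. For all $\alpha,\beta\in(0,1)$, pure-state encodings of growing dimension $d$ are constructed that leak $O(1)$ bits at disturbance $\beta$, while two independent uses leak $\log d-O(1)$ bits at disturbance $\alpha$. Sharp thresholds appear when the individual systems are certified against general quantum instruments. Bounded leakage of $k$ systems at disturbances $\beta_1,\dots,\beta_k$ then implies bounded joint leakage at some positive disturbance if $\prod_i\frac{1+\beta_i}{2}>\frac12$, and does not if this product is below $\frac12$. For two systems with a common $\beta$, the threshold is $\sqrt2-1$. For pure-state encodings so certified, subadditivity holds up to a constant if $\alpha<\prod_i\beta_i$ and fails if $\alpha>\prod_i\beta_i$. Their worst-case joint leakage is a staircase in $\alpha$ with steps of height $\log d$, and every step is located exactly.
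\end{abstract}

\section{Introduction}
An eavesdropper on a quantum link pays for information with disturbance, and disturbance can expose her~\cite{bb84,fp}. Security is most conveniently analysed one system at a time. The eavesdropper, however, can intercept several systems and measure them together. It is therefore important to know what guarantees on the parts say about the whole.

Farokhi and Kim~\cite{fk} introduced \emph{gentle quantum leakage}, which is the maximal leakage~\cite{iwk,far} available to an eavesdropper restricted to gentle measurements~\cite{ar}. They listed its (sub-)additivity over several systems as an open problem. Without gentleness, maximal quantum leakage is the logarithm of a rescaled guessing probability~\cite{xiao}, and is thus additive over independent systems~\cite{krs}. With gentleness, information can be bounded through differential privacy~\cite{ar,bjs}, but these bounds assume gentleness on all states or all product states, rather than on a given encoding. Failures of composition are known for quantum differential privacy~\cite{an,gq}. They rely on jointly implemented channels or entangled inputs, whereas the systems considered here are prepared independently.

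In this paper, we determine when subadditivity can hold, for weakly gentle leakage with failure probability zero. Theorem~\ref{thm:super} shows that the measure of~\cite{fk} can be \emph{superactivated}, by which we mean that it is bounded for each system and unbounded for the pair. This happens even if the eavesdropper may disturb a single system by $0.99$ and the pair by only $0.01$. Hence no additive constant and no change of the gentleness parameter restores subadditivity.

The definition in~\cite{fk} allows one Kraus operator per outcome. A natural remedy is to certify each system against general instruments. Theorem~\ref{thm:threshold} shows that this remedy works if $\prod_i\frac{1+\beta_i}2>\frac12$ and fails if the product is below $\frac12$, where $\beta_i$ is the disturbance at which system $i$ is certified. For pure-state encodings, Theorem~\ref{thm:pure} gives the worst-case joint leakage up to a constant at all but finitely many disturbance levels. Proposition~\ref{prop:fraction} shows that, for many systems and small disturbance, mixed states cannot leak a substantially larger fraction of the data than pure ones.

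Several ingredients are borrowed. Theorem~\ref{thm:super} uses the strategy for the two-player hat puzzle; see~\cite{hat}. The cancellation in the attack of Theorem~\ref{thm:threshold} is the one behind the Pusey--Barrett--Rudolph measurement~\cite{pbr,bjop} and quantum hedging~\cite{mw,amr}, where the related constant $2^{1/k}-1$ occurs. Those works concern avoiding one outcome in a specific game. Here the whole state must be returned, and the converse must cover every encoding. Tensoring dual solutions is a standard route to product theorems~\cite{ms}. Our dual solutions have terms of both signs, so we first factorize them in the manner of Douglas~\cite{douglas}.

Section~\ref{sec:pre} fixes notation. Section~\ref{sec:super} gives the construction that underlies all our attacks. Sections~\ref{sec:thr} and~\ref{sec:pure} establish the thresholds. Section~\ref{sec:num} evaluates them, and Section~\ref{sec:conc} lists what remains open.

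\section{Preliminaries}\label{sec:pre}
Hilbert spaces are finite-dimensional, logarithms are binary, and $[k]=\{1,\dots,k\}$. The space $\mathrm L(\H)$ of operators on $\H$ carries the Hilbert--Schmidt inner product. We write $\td{X}=\frac12\|X\|_1$ and use two standard facts~\cite{wilde}. If $X$ is Hermitian and traceless, then $\td X=\max_{0\le P\le I}\tr(PX)$. If $\psi$ is a unit vector and $\phi\ne0$, then the trace distance between the corresponding pure states is
\begin{align}\label{eq:pure}
\sqrt{1-|\langle\psi|\phi\rangle|^2/\|\phi\|^2}=\min_{z\in\C}\|\psi-z\phi\|.
\end{align}

An \emph{encoding} is a finite family of density operators $\E=\{\rho^x\}_{x\in\X}$ on $\H$. It is \emph{pure} if all its states are. The product $\bigotimes_i\E_i$ consists of all states $\rho^{\bx}=\rho_1^{x_1}\otimes\dots\otimes\rho_k^{x_k}$, so each system carries its own data. An \emph{instrument} is a finite family $\{\Phi_y\}$ of completely positive (CP) maps on $\mathrm L(\H)$ whose sum preserves the trace. A CP map is \emph{efficient} if it has the form $X\mapsto BXB^\dag$.

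\begin{definition}[Gentle Leakage]
A CP map $\Phi$ is $\alpha$-gentle on $\E$ if
\begin{align*}
\td{\Phi(\rho^x)-\tr(\Phi(\rho^x))\rho^x}\le\alpha\tr(\Phi(\rho^x)),\quad\forall x\in\X.
\end{align*}
The leakage $\L_\alpha(\E)$ is the supremum of
\begin{align*}
\log\sum_y\max_{x\in\X}\tr(\Phi_y(\rho^x))
\end{align*}
over instruments whose maps are $\alpha$-gentle and efficient. The leakage $\L^*_\alpha(\E)$ is the same supremum without the efficiency requirement.
\end{definition}

By~\cite[Corollary~2]{fk}, $\L_\alpha$ is the $(\alpha,0)$-weakly gentle quantum leakage. As in~\cite{ar}, an outcome that is impossible for a state imposes no condition on that state. The quantity $\L_\alpha^*\ge\L_\alpha$ also covers an eavesdropper, Eve, who discards an ancilla. The following lemma supplies our upper and lower bounds.

\begin{lemma}[Domination and Completion]\label{lem:basic}
Let $\alpha\in(0,1)$.

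(a) If $\tau\ge0$ satisfies $\tr(\Phi(\rho^x))\le\tr(\Phi(\tau))$ for all $x$ and all $\alpha$-gentle $\Phi$, then $\L^*_\alpha(\E)\le\log\tr(\tau)$.

(b) If finitely many $\alpha$-gentle maps $\Phi_y$ satisfy $F:=\sum_y\Phi_y^\dag(I)\le I$, then
\begin{align*}
2^{\L^*_\alpha(\E)}\ge\alpha\sum_y\max_x\tr(\Phi_y(\rho^x)).
\end{align*}
Both statements hold for $\L_\alpha$ when restricted to efficient maps.
\end{lemma}

\begin{proof}
For (a), sum over the outcomes. For (b), complete the maps $\alpha\Phi_y$ to an instrument with the Kraus operator $B=(I-\alpha F)^{1/2}$. Since $\|I-B\|\le\alpha$, applying~\eqref{eq:pure} to a purification shows that the added map is $\alpha$-gentle on every state.
\end{proof}

\section{Superactivation with Gentle Measurements}\label{sec:super}
We build encodings in which reading the data destroys most of the state. Eve must then rebuild the state from what is left, which amounts to a conversion task.

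\begin{definition}[Conversion Tasks]
A \emph{task} is a finite family $\{(\nu^s,\omega^s)\}_{s\in\mathbb S}$, where $\nu^s$ is a state on $\K$ and $\omega^s$ is a state on $\W$. We call $s$ the \emph{label}. For a CP map $\Psi:\mathrm L(\K)\to\mathrm L(\W')$ with $\W'\supseteq\W$, put
\begin{align*}
h_s=\tr(\Psi(\nu^s)),\qquad v_s=\td{\Psi(\nu^s)-h_s\omega^s}-\beta h_s.
\end{align*}
The task is \emph{$\beta$-hard} if there is $\mu\in(0,1]$ such that $\max_sv_s\ge\mu\max_sh_s$ for all $\W'$ and $\Psi$. It is \emph{$\beta$-hard for efficient maps} if this is required only of efficient $\Psi$.

We call $k$ tasks \emph{jointly solvable with $j$ labels and error $\alpha'$} if there are operators from $\bigotimes_i\K_i$ to $\bigotimes_i\W_i$ of the form
\begin{align*}
A_{\bs}=\sum_{J\subseteq[k],\,|J|=j}A_{J,\bs_J},\qquad\bs_J=(s_i)_{i\in J},
\end{align*}
such that, for every $\bs$, the operator $A_\bs\nu^\bs A_\bs^\dag$ is nonzero and, once normalized, is within trace distance $\alpha'$ of $\omega^\bs$. Here $\nu^\bs$ and $\omega^\bs$ denote the product states.
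\end{definition}

Given a task, $\kappa\in(0,1)$ and $N\ge2$, we define an encoding of pairs $(z,s)\in[N]\times\mathbb S$ on the space
\begin{align*}
\H=\W\oplus\big(\C^N\otimes\K\otimes\C^{\{*\}\cup\mathbb S}\big).
\end{align*}
Let $\ket{\chi_s}=\sqrt{1-1/N}\,|{*}\rangle+N^{-1/2}\ket s$, which is a faint copy of the label, and set
\begin{align}\label{eq:enc}
\rho^{z,s}=(1-\kappa)\omega^s\oplus\kappa\,\dyad z\otimes\nu^s\otimes\dyad{\chi_s}.
\end{align}
If all states of the task are pure, we instead use the pure state $\sqrt{1-\kappa}\ket{\omega^s}+\sqrt\kappa\ket z\ket{\nu^s}\ket{\chi_s}$, which has the same diagonal blocks. In both cases $\td{\rho^{z,s}-\omega^s}\le\sqrt\kappa$. We say that these encodings have \emph{size $\Theta(N)$}, meaning that both the alphabet and the dimension do. Implied constants may depend on everything except $N$.

Reading $z$ gains Eve a factor $N$, and reading a label costs her a factor $N$. The next proposition makes this balance precise.

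\begin{proposition}[From Tasks to Encodings]\label{prop:compile}
Let $\alpha,\beta_1,\dots,\beta_k\in(0,1)$. Suppose that task $i$ is $\beta_i$-hard and that the $k$ tasks are jointly solvable with $j$ labels and error $\alpha'<\alpha$. For every sufficiently small fixed $\kappa$, the associated encodings satisfy
\begin{align*}
\L^*_{\beta_i}(\E_i)&=O(1),\\
\L_\alpha\big(\textstyle\bigotimes_i\E_i\big)&\ge(k-j)\log N-O(1).
\end{align*}
If the tasks are hard only for efficient maps, the same holds with $\L_{\beta_i}$ in place of $\L^*_{\beta_i}$.
\end{proposition}

\begin{proof}
Consider one system, drop the index $i$, and take $\sqrt\kappa\le\mu/2$. Let $\Pi$ project onto $\C^N\otimes\K\otimes|{*}\rangle$. A positive $2\times2$ block operator is at most twice its block-diagonal part, so
\begin{align*}
(I-\Pi)\rho^{z,s}(I-\Pi)\le\tau:=2(I_\W\oplus I/N).
\end{align*}
The trace of $\tau$ does not depend on $N$. Let $\Phi$ be $\beta$-gentle, fix $z$, and define
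\begin{align*}
\Psi(X)=\kappa(1-1/N)\,\Phi\big(\dyad z\otimes X\otimes|{*}\rangle\langle{*}|\big).
\end{align*}
This map is efficient if $\Phi$ is, and $\Psi(\nu^s)=\Phi(\Pi\rho^{z,s}\Pi)$. Put $h=\max_sh_s$ and $t=\tr(\Phi(\tau))$. The Cauchy--Schwarz inequality, applied to the two cross terms, gives
\begin{align*}
\|\Phi(\rho^{z,s})-\Psi(\nu^s)\|_1\le e:=2\sqrt{ht}+t.
\end{align*}
In particular, $|\tr(\Phi(\rho^{z,s}))-h_s|\le e$. By gentleness and the triangle inequality,
\begin{align*}
\td{\Psi(\nu^s)-h_s\omega^s}\le\tfrac e2+\beta(h_s+e)+\tfrac e2+\sqrt\kappa\,h_s.
\end{align*}
Hardness now yields $\mu h\le2e+\mu h/2$. If $h\ge t$, then $e\le3\sqrt{ht}$, and so $h\le144t/\mu^2$. This bound is trivial if $h<t$. Therefore $\tr(\Phi(\rho^{z,s}))\le(\sqrt h+\sqrt t)^2\le169t/\mu^2$, and Lemma~\ref{lem:basic}(a) gives the first claim.

For the second, take also $\alpha'+k\sqrt\kappa<\alpha$. Define
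\begin{align*}
A=\sum_{|J|=j}\sum_{\bs_J}A_{J,\bs_J}\otimes\bigotimes_{i\in J}\bra{s_i}\otimes\bigotimes_{i\notin J}\langle{*}|,
\end{align*}
where the bras act on the label registers. This operator does not depend on $N$. For $\bz\in[N]^k$, let $B_\bz$ equal $\bra\bz\otimes A/\|A\|$ on the tensor product of the second summands, and zero on its orthogonal complement. Then $\sum_\bz B_\bz^\dag B_\bz\le I$. The operator $B_\bz$ annihilates $\rho^{\bz',\bs}$ for $\bz'\ne\bz$, while
\begin{align*}
B_\bz\rho^{\bz,\bs}B_\bz^\dag=\frac{\kappa^k(1-1/N)^{k-j}}{N^j\|A\|^2}\,A_\bs\nu^\bs A_\bs^\dag.
\end{align*}
Since $\td{\rho^{\bz,\bs}-\omega^\bs}\le k\sqrt\kappa$, these $N^k$ maps are $\alpha$-gentle. Each contributes $\Omega(N^{-j})$ to the sum in Lemma~\ref{lem:basic}(b).
\end{proof}

Our first task is to discard one of two almost uncorrelated qubits. A single Kraus operator cannot do this, but it can solve two instances with the help of one label.

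\begin{theorem}[Superactivation]\label{thm:super}
For all $\alpha,\beta\in(0,1)$, there are pure encodings $\E$ of size $\Theta(N)$, one for each $N\ge2$, such that
\begin{align*}
\L_\beta(\E)=O(1),\qquad\L_\alpha(\E\otimes\E)\ge\log N-O(1).
\end{align*}
\end{theorem}

\begin{proof}
Let $\K=\C^2\otimes\C^2$ and $\W=\C^2$, and let $\epsilon>0$ be chosen below. Consider all triples $s=(a,w,u)$ of unit vectors with $\|u-a\otimes w\|<\epsilon$. Set $\nu^s=\dyad u$ and $\omega^s=\dyad w$.

\emph{Hardness.} We claim that every nonzero $B:\K\to\W'$ admits a triple with $Bu\ne0$ and $\langle w|Bu\rangle=0$. For such a triple, $v_s=(1-\beta)h_s>0$. Suppose that there is none. Fix a unit vector $w\in\W$, and let $\K_w$ be the kernel of the functional $\bra wB$. A linear functional on $\C^2$ vanishes at some unit vector, so $a\otimes w\in\K_w$ for some unit $a$. By assumption, $B$ annihilates all unit vectors of $\K_w$ near $a\otimes w$. These span $\K_w$, so $\K_w\subseteq\ker B$ for every $w$. Hence $B$ has rank one. Choosing $w$ orthogonal to its range gives $\K_w=\K$ and $B=0$, a contradiction.

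The span of $\W$ and the range of $B$ has dimension at most six, so it suffices to consider $\W'=\C^6$. The open sets $\{B:v_s>0\}$ cover the compact sphere $\|B\|=1$. Let $\mathbb S$ index a finite subcover. On this sphere, $\max_{s\in\mathbb S}v_s$ has a positive minimum and $h_s\le1$. By homogeneity, the task indexed by $\mathbb S$ is $\beta$-hard for efficient maps.

\emph{Joint solution.} For $a=(a_0,a_1)$, put $f_0(a)=a_0+a_1$ and $f_1(a)=a_1-a_0$. The products $a_0f_0(a)$ and $a_1f_1(a)$ vanish together only at $a=0$. Thus
\begin{align*}
\zeta:=\min_{\|a\|=1}\max_{i\in\{0,1\}}|a_if_i(a)|>0.
\end{align*}
Give each label a \emph{colour} $i$ that attains the inner maximum. Then $|a_i|\ge\zeta/\sqrt2$ and $|f_i(a)|\ge\zeta$. For labels $s,s'$ of colours $i,i'$, define
\begin{align*}
\bra g=\bra{i',i'}+(-1)^i\bra{i,1-i}.
\end{align*}
As in the hat puzzle, the first term bets that the colours agree and the second that they differ. Each term depends on one label only. Direct substitution gives
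\begin{align*}
\langle g|a\otimes a'\rangle=\begin{cases}a_i\,f_{i'}(a'),&i=i',\\(-1)^if_i(a)\,a'_{i'},&i\ne i',\end{cases}
\end{align*}
which has modulus at least $\zeta^2/\sqrt2$. Let $A_{s,s'}$ apply $\bra g$ to the first qubits of the two copies of $\K$. Since $\|g\|=\sqrt2$,
\begin{align*}
\|A_{s,s'}(u\otimes u')-\langle g|a\otimes a'\rangle\,w\otimes w'\|\le2\sqrt2\,\epsilon.
\end{align*}
For $\epsilon=\alpha\zeta^2/8$, the output is nonzero, and the error is at most $\alpha/2$ by~\eqref{eq:pure}. Apply Proposition~\ref{prop:compile} with $k=2$ and $j=1$.
\end{proof}

\begin{remark}[Optimality]
For $\alpha\le\beta$, no pure encoding of size $\Theta(N)$ does better. Indeed, let $\{B_y\}$ be $\alpha$-gentle on a product of two pure encodings. Fix a state $\psi$ of the second, and put $B_y'=(I\otimes\bra\psi)B_y(I\otimes\ket\psi)$. By~\eqref{eq:pure}, these operators are $\alpha$-gentle on $\E_1$ and retain at least a fraction $1-\alpha^2$ of each outcome probability. Applying Lemma~\ref{lem:basic}(b) and summing over $\psi$ gives
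\begin{align*}
\L_\alpha(\E_1\otimes\E_2)\le\L_\alpha(\E_1)+\log\frac{|\X_2|}{\alpha(1-\alpha^2)}.
\end{align*}
\end{remark}

\begin{remark}[Failure Probability]
In~\cite{fk}, gentleness may fail with probability $\delta$. For uniform data, the failing outcomes add at most $\delta|\X|$ inside the logarithm, so Theorem~\ref{thm:super} persists for $\delta\le1/N$. For fixed $\delta>0$, Eve can measure without restriction with probability $\delta$. The leakage is then within $\log(1/\delta)$ of the maximal quantum leakage $\mathcal Q$, whatever $\alpha$ is.
\end{remark}

\begin{remark}[Approximate Cloning]
Our encodings have $\mathcal Q\ge\log(\kappa N)$. The cloning argument for~\cite[Proposition~6]{fk} would give $\L_\beta\ge\mathcal Q-\log(1/\beta)$, by handing the system to Eve with probability $\beta$. However, that argument bounds the disturbance of the state averaged over Eve's outcomes, whereas~\cite[Definition~1]{fk} conditions on the outcome. Theorem~\ref{thm:super} shows that no such bound holds for $\delta=0$.
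\end{remark}

\section{Threshold for Subadditivity}\label{sec:thr}
We now bound the joint leakage in terms of $\L^*$ of the individual systems. The tool is a dual description of $\L^*_\beta$ by tests that could catch Eve.

A \emph{list of tests} for $\E$ is a finite family $(\lambda_c,x_c,P_c,r_c)_c$ with weights $\lambda_c\ge0$, inputs $x_c\in\X$, effects $0\le P_c\le I$ and pass marks $r_c\in[0,1]$. Put $q_c=\tr(P_c\rho^{x_c})$ and $\sigma=\sum_c\lambda_c\rho^{x_c}$. Define linear maps from $\mathrm L(\H)$ to $\R=\bigoplus_c\mathrm L(\H)$ by
\begin{align*}
E^0B&=\big(\sqrt{\lambda_c}\,P_c^{1/2}B(\rho^{x_c})^{1/2}\big)_c,\\
E^1B&=\big(\sqrt{\lambda_c}\,(I-P_c)^{1/2}B(\rho^{x_c})^{1/2}\big)_c.
\end{align*}
They satisfy
\begin{align}\label{eq:E}
\|E^0B\|^2+\|E^1B\|^2=\tr(B\sigma B^\dag).
\end{align}
Let $r$ be the operator on $\R$ that multiplies entry $c$ by $r_c$. The next lemma is proved in Appendix~\ref{app}.

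\begin{lemma}[Certificate]\label{lem:cert}
Let $\E$ be an encoding and $\beta\in(0,1)$. There is $\tau\ge0$ with $\tr(\tau)\le2^{\L^*_\beta(\E)}/\beta$ that has the following property. For every $x$, there are a list of tests with $r_c=q_c-\beta$ and a contraction $V$ on $\R$ such that
\begin{align*}
\rho^x\le\sigma\le\tau':=\beta^{-2}\tr(\tau)I,
\end{align*}
and $D:=\sqrt{1-r}\,E^0-V\sqrt r\,E^1$ satisfies
\begin{align*}
\|DB\|^2\le\tr(B\tau B^\dag),\quad\forall B\in\mathrm L(\H).
\end{align*}
For pure $\E$, the statement also holds with $P_c=\rho^{x_c}$ and $r_c=1-\beta^2$ in place of $r_c=q_c-\beta$.
\end{lemma}

For $k$ systems, write
\begin{align*}
b=\prod_i\beta_i,\qquad\Lambda=\sum_i\L^*_{\beta_i}(\E_i).
\end{align*}
Given $\bx$, apply Lemma~\ref{lem:cert} to each $(\E_i,\beta_i,x_i)$, and put $\sigma=\bigotimes_i\sigma_i\ge\rho^\bx$. For $S\subseteq[k]$, let $\tau^S$ be the tensor product with factors $\tau_i'$ for $i\in S$ and $\tau_i$ otherwise. It does not depend on $\bx$. If all dimensions are at most $d$, then
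\begin{align}\label{eq:trace}
\tr(\tau^\emptyset)\le2^\Lambda/b,\qquad\tr(\tau^S)\le2^\Lambda d^{|S|}/b^3.
\end{align}
Let $D_i'$ be any linear maps with $\|D_i'B\|^2\le\tr(B\sigma_iB^\dag)$. Let $D^S$ be the tensor product with factors $D_i'$ for $i\in S$ and $D_i$ otherwise. Inequalities between positive semi-definite forms are preserved by tensor products. Hence every operator $B$ on the joint system satisfies
\begin{align}\label{eq:tensor}
\|D^SB\|^2\le\tr(B\tau^SB^\dag).
\end{align}

An optimal test tells apart two equally likely states at distance $\beta$ with probability $(1+\beta)/2$. The product of these probabilities decides whether any form of subadditivity survives.

\begin{theorem}[Threshold]\label{thm:threshold}
Let $\alpha,\beta_1,\dots,\beta_k\in(0,1)$ and $p=\prod_i\frac{1+\beta_i}2$.

(i) Suppose that $p>1/2$ and that $\alpha$ is small enough that $\Delta:=2-1/p-2^k\sqrt{\alpha/b}>0$. Then all encodings satisfy
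\begin{align*}
\L^*_\alpha\big(\textstyle\bigotimes_i\E_i\big)\le\sum_i\L^*_{\beta_i}(\E_i)+2\log\dfrac1{b\Delta}.
\end{align*}

(ii) Suppose that $p<1/2$. Then, however small $\alpha$ is, there are encodings of size $\Theta(N)$ with
\begin{align*}
\L^*_{\beta_i}(\E_i)=O(1),\quad\L_\alpha\big(\textstyle\bigotimes_i\E_i\big)\ge\log N-O(1).
\end{align*}
\end{theorem}

\begin{proof}
(i) Fix $\bx$ and an $\alpha$-gentle $\Phi$ with Kraus operators $B_l$. For a linear map $G$, write $\|G\|_\Phi=(\sum_l\|GB_l\|^2)^{1/2}$. Let $G^S$ be the tensor product with factors $\sqrt{r_i}E_i^1$ for $i\in S$ and $\sqrt{1-r_i}E_i^0$ otherwise. Expand $D^\emptyset=\bigotimes_iD_i$. Since the $V_i$ are contractions,~\eqref{eq:tensor} gives
\begin{align}\label{eq:tri}
\|G^\emptyset\|_\Phi-\sum_{S\ne\emptyset}\|G^S\|_\Phi\le\sqrt{\tr(\Phi(\tau^\emptyset))}.
\end{align}
For a tuple of tests $\bc=(c_1,\dots,c_k)$, let $\rho_\bc$ be its product input and put $m_\bc=\tr(\Phi(\rho_\bc))\prod_i\lambda_{c_i}$. Then
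\begin{align*}
\|G^S\|_\Phi^2=\sum_\bc m_\bc f_\bc(S)\prod_{i\in S}r_{c_i}\prod_{i\notin S}(1-r_{c_i}).
\end{align*}
Here $f_\bc(S)$ is the probability that exactly the tests in $S$ fail on the normalized state $\Phi(\rho_\bc)$, and terms with $m_\bc=0$ are omitted. By gentleness, $f_\bc(S)$ is within $\alpha$ of $\prod_{i\in S}(1-q_{c_i})\prod_{i\notin S}q_{c_i}$.

For a test $c$ of system $i$, put $w_c=(1-r_c)q_c$. Then $r_c(1-q_c)=w_c-\beta_i$, so $w_c\ge\beta_i$. The two factors of $w_c$ sum to $1+\beta_i$, so $w_c\le(1+\beta_i)^2/4$. It follows that
\begin{align*}
r_c(1-q_c)\le\gamma_i^2w_c,\qquad\gamma_i:=\frac{1-\beta_i}{1+\beta_i}.
\end{align*}
Let $H^2=\sum_\bc m_\bc\prod_iw_{c_i}$. Since $\prod_iw_{c_i}\ge b$, we obtain
\begin{align*}
\|G^\emptyset\|^2_\Phi&\ge(1-\alpha/b)H^2,\\
\|G^S\|_\Phi^2&\le\Big(\prod_{i\in S}\gamma_i^2+\alpha/b\Big)H^2.
\end{align*}
Note that $\alpha<b$, because $\Delta>0$. The left side of~\eqref{eq:tri} is therefore at least
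\begin{align*}
\Big(2-\prod_i(1+\gamma_i)-2^k\sqrt{\alpha/b}\Big)H=\Delta H.
\end{align*}
Moreover, $H^2\ge b\tr(\Phi(\sigma))\ge b\tr(\Phi(\rho^\bx))$. Thus $\tr(\Phi(\rho^\bx))\le\tr(\Phi(\tau^\emptyset))/(b\Delta^2)$. Lemma~\ref{lem:basic}(a) and~\eqref{eq:trace} finish this part.

(ii) Choose $q_i\in(\frac{1+\beta_i}2,1)$ with $\prod_iq_i=1/2$, and an integer $m\ge\max_i1/(1-q_i)$. Task $i$ has $\K=\W=\C^m$ and labels $s\in[m]$. With $P_s=\dyad s$ and $q=q_i$, its states are
\begin{align*}
\nu^s&=(1-q)P_s+q\,\frac{I-P_s}{m-1},\\
\omega^s&=qP_s+(1-q)\frac{I-P_s}{m-1}.
\end{align*}
We have $\nu^s\le(1-q)I$ and $\sum_s\nu^s=I$. Hence, for every CP map $\Psi$,
\begin{align}\label{eq:avg}
\sum_s\tr(P_s\Psi(\nu^s))\le(1-q)\sum_sh_s.
\end{align}
Since $\tr(P_s\omega^s)=q$, it follows that $\sum_sv_s\ge(2q-1-\beta_i)\sum_sh_s$. The task is thus $\beta_i$-hard.

Now put $g_i=(1-q_i)/q_i$, so that $\prod_i(1+g_i)=2$, and define
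\begin{align}\label{eq:A}
A_\bs=2\bigotimes_iP_{s_i}-\bigotimes_i\big((1+g_i)P_{s_i}-g_iI\big).
\end{align}
On expansion, the only term that depends on all $k$ labels cancels. The operator $A_\bs$ is diagonal. On a basis vector that differs from $\bs$ exactly in the positions $S$, its eigenvalue has modulus $\prod_{i\in S}g_i$. Using $g_iq_i=1-q_i$, we get
\begin{align*}
A_\bs\nu^\bs A_\bs^\dag=\Big(\prod_ig_i\Big)\omega^\bs.
\end{align*}
So the tasks are jointly solvable with $k-1$ labels and error zero, and Proposition~\ref{prop:compile} applies.
\end{proof}

\section{Worst-Case Joint Leakage}\label{sec:pure}
The encodings of Theorem~\ref{thm:threshold}(ii) are mixed. For pure encodings, some positive disturbance is always safe, and we can say how much leaks beyond it. Define
\begin{align*}
\pi(S)=\prod_{i\in S}(1-\beta_i^2)\prod_{i\notin S}\beta_i^2,\qquad\pi_\ell=\sum_{|S|\le\ell}\pi(S).
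\end{align*}
For equal $\beta_i$, the number $\pi_\ell$ is a binomial tail. Since $\pi_0=b^2$, the case $\ell=0$ below places the threshold for subadditivity at $\alpha=\prod_i\beta_i$.

\begin{theorem}[Pure Encodings]\label{thm:pure}
Let $\alpha,\beta_1,\dots,\beta_k\in(0,1)$ and $\ell\in\{0,\dots,k-1\}$.

(i) If $\alpha^2<\pi_\ell$, all pure encodings of dimension at most $d$ satisfy
\begin{align*}
\L_\alpha\big(\textstyle\bigotimes_i\E_i\big)\le\sum_i\L^*_{\beta_i}(\E_i)+\ell\log d+\log\dfrac{2^k}{b^3\Delta_\ell^2},
\end{align*}
where $\Delta_\ell=\sqrt{1-\alpha^2}-\sqrt{1-\pi_\ell}$.

(ii) If $\alpha^2>\pi_\ell$, there are pure encodings of size $\Theta(N)$ with $\L^*_{\beta_i}(\E_i)=O(1)$ and
\begin{align*}
\L_\alpha\big(\textstyle\bigotimes_i\E_i\big)\ge(\ell+1)\log N-O(1).
\end{align*}
\end{theorem}

\begin{proof}
(i) Fix $\bx$, use the pure version of Lemma~\ref{lem:cert}, and write $\beta_i=\sin\theta_i$ with $\theta_i\in(0,\pi/2)$. We complement $D_i$ by a rotated map $D_i'$:
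\begin{align*}
D_i&=\sin\theta_i\,E_i^0-\cos\theta_i\,V_iE_i^1,\\
D_i'&=\cos\theta_i\,E_i^0+\sin\theta_i\,V_iE_i^1.
\end{align*}
Then $E_i^0=\sin\theta_iD_i+\cos\theta_iD_i'$. Also, by~\eqref{eq:E}, $\|D_iB\|^2+\|D_i'B\|^2\le\tr(B\sigma_iB^\dag)$. For an operator $B$ on the joint system, put $H^2=\tr(B\sigma B^\dag)$. Taking tensor products gives
\begin{align*}
\bigotimes_iE_i^0=\sum_S\sqrt{\pi(S)}\,D^S,\qquad\sum_S\|D^SB\|^2\le H^2.
\end{align*}
Suppose that $B$ defines an $\alpha$-gentle map. By~\eqref{eq:pure}, every state $\psi$ of the product encoding satisfies $|\langle\psi|B\psi\rangle|^2\ge(1-\alpha^2)\|B\psi\|^2$. Hence $\|(\bigotimes_iE_i^0)B\|\ge\sqrt{1-\alpha^2}\,H$. Apply the Cauchy--Schwarz inequality separately to the sets with $|S|>\ell$ and those with $|S|\le\ell$. This gives
\begin{align*}
\sqrt{1-\alpha^2}\,H\le\sqrt{1-\pi_\ell}\,H+\Big(\sum_{|S|\le\ell}\|D^SB\|^2\Big)^{1/2}.
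\end{align*}
By~\eqref{eq:tensor},
\begin{align*}
\tr(B\rho^\bx B^\dag)\le H^2\le\Delta_\ell^{-2}\sum_{|S|\le\ell}\tr(B\tau^SB^\dag).
\end{align*}
Lemma~\ref{lem:basic}(a) and~\eqref{eq:trace} give the claim.

(ii) Choose $\beta_i'\in(\beta_i,1)$ so that the corresponding tail $\pi'_\ell$ is still below $\alpha^2$. For task $i$, put $q=(1+\beta_i')/2$ and take an integer $m\ge1/(1-q)$. Let $\K=\C$ and $\W=\C^{m+1}$. Let $e_s$ range over the $2m$ vectors $\pm\ket1,\dots,\pm\ket m$, and set
\begin{align*}
\ket{\omega^s}=\sqrt{1-(\beta_i')^2}\ket0+\beta_i'e_s.
\end{align*}
Let $P_s$ project onto $\sqrt{1-q}\ket0+\sqrt q\,e_s$. Then $\tr(P_s\omega^s)=q$, and the average of the $P_s$ is at most $(1-q)I$. As $\Psi(\nu^s)$ does not depend on $s$, inequality~\eqref{eq:avg} holds again. The task is therefore $\beta_i$-hard.

Expand $\bigotimes_i\ket{\omega^{s_i}}$ into $2^k$ orthogonal terms. Let $A_\bs$ be the sum of those with at least $\ell+1$ factors $\ket0$, viewed as a map from $\C$. It is nonzero, and each of its terms depends on at most $k-\ell-1$ labels. The omitted terms have total squared norm $\pi_\ell'$, so the error is $\sqrt{\pi_\ell'}<\alpha$. Apply Proposition~\ref{prop:compile} with $j=k-\ell-1$.
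\end{proof}

Take all $\beta_i=\beta$, and let first $d$ and then $k$ tend to infinity. Theorem~\ref{thm:pure} and the law of large numbers show that pure encodings with bounded $\L^*_\beta$ leak, in the worst case, a fraction $1-\beta^2$ of $k\log d$ bits. This holds for every fixed $\alpha\in(0,1)$. The next result shows that, as $\alpha\to0$, neither mixed states nor general instruments increase this fraction.

\begin{proposition}[Arbitrary Encodings]\label{prop:fraction}
Let $0<\alpha<\beta<1$, $n=k(1-(\beta-\alpha)^2)$ and $\ell=\lfloor n\rfloor$. There is $C=C(k,\alpha,\beta)$ such that all encodings of dimension at most $d$ satisfy
\begin{align*}
\L^*_\alpha\big(\textstyle\bigotimes_i\E_i\big)\le\sum_i\L^*_\beta(\E_i)+\ell\log d+C.
\end{align*}
\end{proposition}

\begin{proof}
Fix $\bx$ and an $\alpha$-gentle $\Phi$, and use the general version of Lemma~\ref{lem:cert}. Let $D_i'=(E_i^0,E_i^1)$, which maps into $\R_i\oplus\R_i$. Then $D_i=M_iD_i'$, where $M_i=[\sqrt{1-r_i},\,-V_i\sqrt{r_i}]$. Let $Q_i$ project onto $\ker M_i$. Since $M_iM_i^\dag\ge1-r_i\ge\beta I$, we have $I-Q_i\le M_i^\dag M_i/\beta$.

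Apply $\bigotimes_iD_i'$ to each Kraus operator of $\Phi$, and let $\xi$ be the direct sum of the results. By~\eqref{eq:E}, $\|\xi\|^2=\tr(\Phi(\sigma))\ge\tr(\Phi(\rho^\bx))$.

Fix $i$ and put $\eta=Q_i\xi$. Split both vectors into blocks $\xi_\bc,\eta_\bc$, indexed by tuples of tests. Let $u_\bc$ and $u'_\bc$ be the respective fractions of their squared norms that lie in the first copy of $\R_i$. A zero block is assigned the fraction $1$. Gentleness gives $u_\bc\ge r_{c_i}+\beta-\alpha$. Since $M_i\eta=0$ and $V_i$ is a contraction, $\sum_\bc\|\eta_\bc\|^2(u_\bc'-r_{c_i})\le0$. Hence
\begin{align*}
\sum_\bc\|\eta_\bc\|^2(u_\bc-u'_\bc)\ge(\beta-\alpha)\|\eta\|^2.
\end{align*}
When both blocks are nonzero, their normalizations are at trace distance at least $|u_\bc-u'_\bc|$. By~\eqref{eq:pure} and the inequalities of Cauchy--Schwarz and Jensen,
\begin{align*}
\|\eta\|^4=|\langle\xi|\eta\rangle|^2&\le\|\xi\|^2\sum_\bc\|\eta_\bc\|^2\big(1-(u_\bc-u_\bc')^2\big)\\
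&\le\big(1-(\beta-\alpha)^2\big)\|\xi\|^2\|\eta\|^2.
\end{align*}
Therefore $\sum_i\|Q_i\xi\|^2\le n\|\xi\|^2$. The projectors $Q_i$ commute. Markov's inequality for $\sum_iQ_i$, followed by~\eqref{eq:tensor}, gives
\begin{align*}
\Big(1-\frac n{\ell+1}\Big)\|\xi\|^2&\le\sum_{|S|=\ell}\Big\|\prod_{i\notin S}(I-Q_i)\xi\Big\|^2\\
&\le\beta^{-k}\sum_{|S|=\ell}\tr(\Phi(\tau^S)).
\end{align*}
As $n<\ell+1$, Lemma~\ref{lem:basic}(a) and~\eqref{eq:trace} complete the proof.
\end{proof}

\section{Numerical Example}\label{sec:num}
For equal $\beta_i$, the threshold in Theorem~\ref{thm:threshold} is $\beta=2^{1-1/k}-1$. This is approximately $0.414$, $0.587$ and $0.866$ for $k=2$, $3$ and $10$. For two systems, we may take $q=1/\sqrt2$ and $m=4$. The encoding~\eqref{eq:enc} then has $4N$ states in dimension $20N+4$, and~\eqref{eq:A} becomes
\begin{align*}
A_{s,s'}=(2-\sqrt2)(P_s\otimes I+I\otimes P_{s'})-(3-2\sqrt2)I.
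\end{align*}
With $\kappa$ small, one such system has bounded leakage at disturbance $0.4$, while two leak at least $\log N-O(1)$ bits at disturbance $0.01$. In contrast, if any two systems are certified at $\beta=0.9$, their joint leakage at $\alpha=0.01$ exceeds the sum of the certified values by less than $3$ bits.

For pure encodings, take $\alpha=\beta=0.1$, the level highlighted in~\cite{fk}, and $k=10$. Then $\sqrt{\pi_8}\approx0.065$ and $\sqrt{\pi_9}\approx0.309$. By Theorem~\ref{thm:pure}, ten systems with bounded $\L^*_{0.1}$ can jointly leak $9\log d-O(1)$ bits at the same disturbance, and the coefficient $9$ cannot be increased.

\section{Conclusions and Future Work}\label{sec:conc}
With failure probability zero, weakly gentle quantum leakage is not subadditive, even up to a constant and a change of the disturbance level. Certifying each system against general instruments restores subadditivity up to a constant, on one side of sharp thresholds. We have not decided the boundary cases $p=1/2$ and $\alpha^2=\pi_\ell$. For mixed encodings with $p>1/2$, the largest admissible $\alpha$ is also unknown, since Theorem~\ref{thm:threshold} gives only a sufficient range. Finally, the constants in Theorem~\ref{thm:super} come from compactness, and an explicit example of small dimension would be of interest.

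\appendices
\section{Proof of the Certificate Lemma}\label{app}
\begin{proof}
For $u\in\X$, a CP map $\Phi$ and $0\le P\le I$, put
\begin{align*}
g_u(\Phi,P)=\tr(P\Phi(\rho^u))-\big(\tr(P\rho^u)-\beta\big)\tr(\Phi(\rho^u)),
\end{align*}
and let $g_u(\Phi)=\min_Pg_u(\Phi,P)$. This function is concave and positively homogeneous. The map $\Phi$ is $\beta$-gentle exactly when $g_u(\Phi)\ge0$ for all $u$. Consider the following convex program over families $(\Phi_x)_{x\in\X}$ of CP maps:
\begin{align*}
\Gamma=\max\ &\sum_x\tr(\Phi_x(\rho^x))\\
\text{s.t. }&\sum_x\Phi_x^\dag(I)\le I,\quad g_u(\Phi_x)\ge0\ \ \forall x,u.
\end{align*}
Lemma~\ref{lem:basic}(b) gives $\Gamma\le2^{\L^*_\beta(\E)}/\beta$. The choice $\Phi_x=\mathrm{id}/(2|\X|)$ satisfies the displayed constraints strictly. By Lagrange duality~\cite[Ch.~8]{luen}, there are $\tau\ge0$ and $\lambda_{xu}\ge0$ such that all families of CP maps satisfy
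\begin{align*}
\sum_x\Big[\tr(\Phi_x(\rho^x-\tau))+\sum_u\lambda_{xu}g_u(\Phi_x)\Big]\le\Gamma-\tr(\tau).
\end{align*}
Taking all maps to be zero gives $\tr(\tau)\le\Gamma$. Scaling one map at a time shows that each bracket is nonpositive for every CP map.

Fix $x$. Replace $g_u(\Phi)$ by $g_u(\Phi,P_u)$ in its bracket. The result is linear in $\Phi$ and affine in $(P_u)_u$. Apply the minimax theorem on the compact convex set of CP maps with $\tr(\Phi(I))\le1$. It provides effects $P_u$, independent of $\Phi$, such that
\begin{align*}
\tr(\Phi(\rho^x))+\sum_u\lambda_{xu}g_u(\Phi,P_u)\le\tr(\Phi(\tau))
\end{align*}
for all CP maps. Terms with $\tr(P_u\rho^u)<\beta$ are nonnegative and can be dropped. The first term is at least $g_x(\Phi,I)$, and we replace it by this test, with weight one. We obtain a list of tests with $r_c=q_c-\beta\ge0$ and $\sigma\ge\rho^x$ such that, for all $B$,
\begin{align}\label{eq:cert}
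\sum_c\lambda_c\tr\big((P_c-r_cI)B\rho^{x_c}B^\dag\big)\le\tr(B\tau B^\dag).
\end{align}

For the pure version, repeat the duality argument with the linear functions
\begin{align*}
g_u(\Phi)=\tr\big((\rho^u-(1-\beta^2)I)\Phi(\rho^u)\big).
\end{align*}
Their nonnegativity implies $\beta$-gentleness by the Fuchs--van de Graaf inequality~\cite{wilde}, so the bound on $\Gamma$ still holds. The same point is strictly feasible, and $g_x(\Phi)\le\tr(\Phi(\rho^x))$. This gives~\eqref{eq:cert} with $P_c=\rho^{x_c}$ and $r_c=1-\beta^2$.

In both versions, setting $B=I$ in~\eqref{eq:cert} gives $\beta^2\sum_c\lambda_c\le\tr(\tau)$, and hence $\sigma\le\tau'$. Since $P_c-r_cI=(1-r_c)P_c-r_c(I-P_c)$, inequality~\eqref{eq:cert} reads
\begin{align*}
\|\sqrt{1-r}\,E^0B\|^2\le\|\sqrt r\,E^1B\|^2+\|B\tau^{1/2}\|_2^2.
\end{align*}
Thus $(\sqrt r\,E^1B,\,B\tau^{1/2})\mapsto\sqrt{1-r}\,E^0B$ is a well-defined linear contraction on a subspace of $\R\oplus\mathrm L(\H)$. Extend it by zero on the orthogonal complement, and write it as $[V,\,U]$. Both $V$ and $U$ are contractions, and $DB=U(B\tau^{1/2})$. Therefore $\|DB\|^2\le\tr(B\tau B^\dag)$.
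\end{proof}

\end{document}
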